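# Entanglement can gain half a server of throughput when routing independent periodic bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two routers that cannot communicate send customers to two servers, which spend their idle time on a baseline task with a warm-up cost. Ferreira da Silva and Wehner proved that entanglement modestly improves the trade-off between waiting time and baseline throughput, for paired arrivals and routers without memory. We ask how large the improvement can be when arrivals are independent and routers have unlimited memory. In our traffic model, bursts follow periodic patterns. Each router knows its own pattern but cannot observe the queues while it lasts, and the warm-up time is much longer than a period and much shorter than the lifetime of a pattern. For every $\varepsilon>0$ and every $W$, we construct a very large instance in which noiseless entanglement yields $1/2-\varepsilon$ servers of baseline throughput at a mean wait of at most ten service times, while every classical policy with mean wait at most $W$ yields at most $\varepsilon$. The constant $1/2$ is optimal in this model when classical routers are allowed a bounded increase in waiting time. We also treat a two-state Markov-modulated example with slow warm-up and long bursts, where the limiting classical and quantum throughputs at bounded waiting time are exactly $1/2$ and $9/16$.

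## I. Introduction

Routers that share a pool of servers face two competing demands. Spreading customers over the servers keeps the queues short. Concentrating them leaves some server undisturbed, which matters when its background work needs time to warm up. The right choice depends on the traffic at all routers, and each router sees only its own.

Ferreira da Silva and Wehner [1] showed that entanglement helps with this choice. For two routers receiving customers in simultaneous pairs, they certified a reduction of about 21% in the waiting-time gap to a full-information rule. Their classical benchmark decides from the current service time alone. For independent and bursty arrivals they reported simulations, and they left open the comparison with classical routers that use delayed information.

We keep their servers, service times and warm-up model, and we ask how far the advantage can be pushed with independent bursty arrivals. Our routers know their own burst behavior, have unlimited memory, and have no current view of the queues. We prove three results.

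1. For periodic bursts with well-separated time scales, entanglement can raise the baseline throughput from nearly zero to nearly half a server. This holds for any prescribed classical waiting-time budget, on an instance that depends on the budget. The advantage is therefore unbounded in both objectives at once.
2. In the same traffic class, half a server is the limit. Any quantum throughput $\mathcal T$ can be converted into classical throughput close to $2\mathcal T-1$, at a waiting time that depends only on the quantum waiting time and the accuracy.
3. For one two-state Markov-modulated arrival process, in the limit of slow warm-up and still slower switching, occasional Bell pairs raise the throughput at bounded waiting time from $1/2$ to $9/16$. Both values are optimal.

The first result is an existence theorem, and its instances are far too large to describe real traffic.

## II. Related Work

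The system comes from Ref. [1], whose advantage was later reproduced by reinforcement learning [2]. Hasanpour et al. [3] proposed entanglement for load balancing. Ding and Xu [4] describe how a one-round problem with two data rates and two channels becomes the CHSH game. Our two-state example has the same rate structure. In a queue, however, overload costs far more than a missed chance to share a server, and the relevant inequality becomes Bell's original one [5]. Maximizing one probability while forcing others to vanish is also the structure of Hardy's paradox [6].

Anantharam [7] proved an advantage over history-dependent classical policies in a control problem built from the Mermin–Peres square. Yao and Jafar [8] obtained unbounded gains for the capacity of multiple access channels. Using orthogonal subspaces to avoid forbidden pairs of outputs is standard in quantum graph coloring; see Ciardo [9] for that literature and a conditional unbounded gap. These works do not treat queues or baseline throughput.

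Our classical bound rests on an analogue, for random observables, of the "it ain't over till it's over" theorem of Mossel, O'Donnell and Oleszkiewicz [10]. We borrow the martingale viewpoint and the use of a level-1 inequality from Eldan, Wigderson and Wu [11]. Those theorems need small influences, whereas ours needs no such hypothesis. The spectral treatment of averages over random subspaces follows an idea of Klartag and Regev [12].

## III. System Description

Two servers, labelled $+1$ and $-1$, serve customers first-come, first-served. Service times are independent and exponential with mean one. Routers A and B must assign each of their customers to a server on arrival. The system starts empty.

A server without customers runs the baseline task. As in the warm-up model of Ref. [1], an uninterrupted run of length $t$ produces

$$T(t)=t-\frac{1-e^{-\alpha t}}{\alpha}.$$

The throughput $\mathcal T$ is the lower limit, as $t\to\infty$, of the expected output of both servers in $[0,t]$ divided by $t$. Thus $\mathcal T=1$ is worth one dedicated server, and $\mathcal T$ is twice the per-server quantity of Ref. [1]. The waiting time $W_q$ is the upper limit of the expected total wait of the customers arriving in $[0,t]$, divided by their expected number.

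At any time a router is either *quiet*, with arrival rate $0.3$, or *bursting*, with rate $0.6$. The two rate processes are independent. Given the rates, arrivals form independent Poisson processes.

**Definition 1 (Periodic bursts).** Time is divided into *frames* of length $F$. A frame consists of a whole number of *periods* of length $P=2ns$, and a period consists of $n$ *slots* of length $2s$. At the start of each frame, A and B receive *patterns* $x\sim\pi_A$ and $y\sim\pi_B$. These are subsets of $\{1,\dots,n\}$, independent of each other and of the past. In every period of the frame, a router bursts during the first half of each slot in its pattern and is otherwise quiet. For $0<\delta\le1/10$, an instance is *$\delta$-separated* if

$$s\ge1/\delta,\qquad \alpha P\le\delta,\qquad \alpha F\ge1/\delta.$$

The load per server always lies between $0.3$ and $0.45$.

Each router sees its own pattern and the arrival and service times of its own customers. It has unlimited memory and a common clock. Within a frame the routers neither communicate nor observe the queues. Just before new patterns are drawn, they may exchange everything they know and inspect the queues. In particular, they may use any information delayed by at least $F$. A *classical* policy may use shared randomness, and a *quantum* policy may also use local operations on shared entangled states. The policies that we construct for our theorems never communicate.

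## IV. The Coordination Challenge

A server does useful baseline work only if both routers avoid it for many periods. The other server must then take all customers. It receives rate at most $0.9$ unless both routers burst at once, when it receives $1.2$ and builds a queue of order $s$. Bunching all customers on one server is therefore safe when $x\cap y=\emptyset$, a condition that neither router can in general check.

A router can always protect the queues by routing each customer with a fair coin, since no server then receives more than $0.3+0.6=0.9$. This interrupts both servers and forfeits almost all baseline output.

We write $\mathcal T_{\rm cl}(W)$ and $\mathcal T_{\rm qu}(W)$ for the supremum of $\mathcal T$ over classical and quantum policies with $W_q\le W$.

## V. Entanglement as a Coordination Resource

The three options above define a non-local game.

**Definition 2 (Burst game).** The players receive independent inputs $x\sim\pi_A$ and $y\sim\pi_B$, and answer $o_A,o_B\in\{+1,-1,0\}$ without communicating. Let $\beta(x,y)=\Pr[o_Ao_B=1\mid x,y]$ be the bunching probability. The *payoff* and *collision rate* of a strategy are

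$$\omega=\mathbb E[\beta(x,y)],\qquad \chi=\mathbb E\Big[\beta(x,y)\,\frac{|x\cap y|}{n}\Big].$$

A classical strategy is a mixture of deterministic ones. In a quantum strategy the answers are outcomes of local measurements on a shared state of any dimension.

Answer $\pm1$ means sending the whole frame's customers to that server, and answer $0$ means routing them by fair coins. General policies can be much more complicated, but the game captures them up to constants.

**Lemma 1 (Game and queue).** *In a $\delta$-separated instance the following hold, both classically and with entanglement.*

*(a) A strategy with parameters $(\omega,\chi)$, played afresh in each frame, gives a policy with $\mathcal T\ge\omega-2\delta$ and $W_q\le9+s\chi/4$.*

*(b) A policy with $W_q<\infty$ gives a strategy with $\omega\ge\mathcal T-6\delta$ and $s\chi\le200(W_q+3)$.*

Appendix A contains the proof.

## VI. Main Results

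We first state the separation, then the matching ceiling, and finally a small example.

**Theorem 1 (From zero to half a server).** *Let $0<\varepsilon<1/2$, $W\ge10$ and $0<\delta\le\varepsilon/12$. There is a $\delta$-separated periodic-burst instance with*

$$\mathcal T_{\rm qu}(10)\ge\tfrac12-\varepsilon,\qquad \mathcal T_{\rm cl}(W)\le\varepsilon.$$

*The quantum policy uses $O(\varepsilon^{-2})$ noiseless Bell pairs per frame, independently of $W$ and $\delta$.*

The theorem follows from a statement about the game.

**Proposition 1 (A game with a large gap).** *For every $0<\varepsilon<1/2$ and $K\ge1$ there are a burst game and a number $\chi_0>0$ with the following properties.*

*(a) A quantum strategy using $O(\varepsilon^{-2})$ Bell pairs has $\omega\ge1/2-\varepsilon/4$ and $\chi\le\chi_0$.*

*(b) Every classical strategy with $\omega\ge\varepsilon/2$ has $\chi\ge K\chi_0$.*

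In this game a pattern encodes a random observable with eigenvalues $\pm1$ and a small kernel. Two patterns overlap only if their observables are close to a pair that never gives equal nonzero outcomes on a maximally entangled state. Entangled players measure their observables, so they bunch about half the time and almost never collide. Classical players would need two large sets of observables with almost no such pairs between them. Appendix B shows that no such sets exist.

*Proof of Theorem 1.* Apply Proposition 1 with $K=\max\{1/\delta,\,51(W+3)\}$. The classical strategy that always bunches has $\omega=1$ and $\chi\le1$, so $\chi_0\le1/K$. Set $s=4/\chi_0$, $\alpha=\delta/P$ and $F=\lceil\delta^{-2}\rceil P$. This instance is $\delta$-separated.

By Lemma 1(a), the quantum strategy gives $W_q\le10$ and $\mathcal T\ge1/2-\varepsilon/4-2\delta\ge1/2-\varepsilon$. By Lemma 1(b), a classical policy with $W_q\le W$ gives a classical strategy with $\chi\le50(W+3)\chi_0<K\chi_0$. Its payoff is therefore below $\varepsilon/2$, and $\mathcal T\le\varepsilon/2+6\delta\le\varepsilon$. ∎

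**Theorem 2 (Ceiling).** *Suppose a quantum policy achieves $(\mathcal T,W_q)$ with $W_q<\infty$ in a $\delta$-separated periodic-burst instance. Then some classical policy achieves*

$$\mathcal T'\ge2\mathcal T-1-15\delta,\qquad W_q'\le9+50(W_q+3)/\delta.$$

The corresponding statement about the game, proved in Appendix C, uses the independence of the inputs.

**Proposition 2 (Rounding).** *For every quantum strategy for a burst game and every $0<\delta<1$, there is a deterministic strategy with $\omega'\ge2\omega-1-\delta$ and $\chi'\le\chi/\delta$.*

*Proof of Theorem 2.* Apply Lemma 1(b), Proposition 2 and Lemma 1(a), in that order. ∎

**Corollary 1 (The largest gain).** *Let $0<\delta\le1/10$, $W\ge10$ and $W'\ge9+50(W+3)/\delta$. With the supremum taken over all $\delta$-separated periodic-burst instances,*

$$\tfrac12\le\sup\big[\mathcal T_{\rm qu}(W)-\mathcal T_{\rm cl}(W')\big]\le\tfrac12+8\delta.$$

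*Proof.* For the lower bound, apply Theorem 1 with budget $W'$ and separation $\min\{\delta,\varepsilon/12\}$, and let $\varepsilon\to0$. For the upper bound, Theorem 2 gives $\mathcal T\le(1+15\delta+\mathcal T')/2$, and $\mathcal T'\ge0$. ∎

The ceiling comes from quantum theory rather than from the queues. On the instances of Theorem 1, routers that could compare their patterns would obtain throughput close to one at $W_q\le9$ (Remark 1).

### A. Illustrative Example: Two-State Bursts

Now let each router switch between quiet and bursting at rate $q$, independently of the other and starting in equilibrium. This is a two-state Markov-modulated Poisson process. It differs from the one simulated in Ref. [1] in having a positive quiet rate. Each router sees its own state and customers and has unlimited memory and a common clock. The routers never communicate or observe the queues.

**Theorem 3 (Exact thresholds).** *Consider this traffic with $0<q\le\alpha\le1$.*

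*(a) Some quantum policy, using one noiseless Bell pair every $(\alpha q)^{-1/2}$ time units, has $W_q\le9$ and $\mathcal T\ge\frac9{16}-12\sqrt{q/\alpha}$. Some classical policy has $W_q\le9$ and $\mathcal T\ge\frac12-12\sqrt{q/\alpha}$.*

*(b) Write $u=\sqrt{\alpha(W_q+5)}$. Every classical policy has $\mathcal T\le\frac12+206u$. Every quantum policy has $\mathcal T\le\frac9{16}+11\sqrt u+5u$.*

The proof is in Appendix D. As $\alpha\to0$ and $q/\alpha\to0$, the best throughputs at any fixed budget $W\ge9$ tend to $1/2$ and $9/16$. At any fixed throughput strictly between these values, classical routers need $W_q=\Omega(1/\alpha)$, while entangled routers need only $W_q\le9$.

## VII. Discussion and Outlook

Reference [1] suggests that a non-linear performance measure can amplify a small advantage in a game. Theorem 3 is an instance of this: a factor of $9/8$ in payoff becomes an unbounded factor in waiting time. Theorem 1 needs a further ingredient, since the throughput ratio is unbounded as well. In both cases entanglement is consumed once per frame rather than once per customer.

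The results have several limits. The instances of Theorem 1 have an enormous number of patterns, and the classical waiting time is driven by rare, very long collisions. Noise would add collisions to the quantum policy, and we prove no noise tolerance. The classical bounds do not cover routers that see the current queues. Theorem 2 allows the classical policy a longer wait, so it does not determine the largest gain at equal waiting times.

The ceiling in Proposition 2 also uses the fact that there are two routers. It would be interesting to know whether multipartite entanglement can exceed it.

## VIII. Conclusion

For independent periodic bursts with separated time scales, and routers without a current view of the queues, entanglement can supply nearly half a server of baseline throughput where classical routers obtain almost none. In this class, half a server is also the largest gain that survives every bounded relaxation of the classical waiting-time budget.

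## Appendix A: Mapping to a Non-Local Game

We prove three queueing estimates, valid for both traffic models, and then deduce Lemma 1.

### 1. Queueing estimates

**Lemma 2 (Workload).** *Suppose a server receives Poisson arrivals with bounded deterministic intensity $\lambda(t)$ and independent $\mathrm{Exp}(1)$ service times. Its workload satisfies $\mathbb E V(t)\le9+D(t)$, where*

$$D(t)=\sup_{0\le t'\le t}\int_{t'}^t\Big(\tfrac{10}9\lambda-1\Big).$$

*Proof.* Let $I(t',t)$ be the work arriving in $[t',t]$. Then

$$V(t)=\sup_{t'}\,[I(t',t)-(t-t')]\le\sup_{t'}\Big[I(t',t)-\tfrac{10}9\int_{t'}^t\lambda\Big]+D(t).$$

Run time backwards from $t$ and measure it by $\frac{10}9\int\lambda$. The arrivals become Poisson with rate $0.9$. The last supremum is thus stochastically dominated by the stationary workload of an $M/M/1$ queue at load $0.9$, whose mean is $9$. ∎

Cut time into windows of length $P$. In each window, give each router a *label*. The label is $+1$ if the router sends nobody to server $-1$. It is $-1$ if the router sends somebody to server $-1$ and nobody to server $+1$. Otherwise it is $0$. Let $\omega_J$ be the probability that the labels have product one, averaged over the first $J$ windows.

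**Lemma 3 (Throughput requires bunching).** *Every policy satisfies $\mathcal T\le\liminf_J\omega_J+4\alpha P+2.5/P$.*

*Proof.* Call a server *spared* in a window if it receives no customer. The number of spared servers is at most the indicator that the labels have product one, plus the number of routers without arrivals. The latter has mean at most $2e^{-0.3P}\le2.5/P$.

If a server is not spared, then throughout the next window its current baseline run is at most $2P$ old. Its output rate there is at most $T'(2P)\le2\alpha P$. A spared server has output rate at most one. Summing over both servers and all windows proves the claim. ∎

Let $L(t)$ be the number of waiting customers at time $t$. The mean total arrival rate is at most $0.9$, and $\int_0^tL$ is at most the total wait of the customers arriving by time $t$. Hence, for all large $J$,

$$\frac1{JP}\int_0^{JP}\mathbb EL(t)\,dt\le W_q+1.\tag{A1}$$

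**Lemma 4 (Collisions cause waiting).** *Condition on an event, determined by the rate processes, on which both routers burst throughout $[t_0,t_0+t]$. Let $G$ be any event on which all customers arriving in this interval go to one server. Then*

$$\mathbb EL(t_0+t)\ge\frac t{50}\Pr[G]-4.$$

*Proof.* Truncate the service times of these customers at $3$, and let $U$ be their sum. On $G$, the customers who have finished contribute at most $t$ to $U$, and the one in service contributes at most $3$. So $3L\ge U-t-3$ on $G$, and everywhere

$$3L\ge0.07\,t\,\mathbf 1_G-3-(1.07t-U)^+.$$

The compound Poisson variable $U$ has mean $1.2(1-e^{-3})t\ge1.14t$ and variance at most $2.4t$. The inequality $(z-c)^+\le z^2/(4c)$ gives $\mathbb E(1.07t-U)^+\le2.4/0.28<9$. Taking expectations completes the proof. ∎

### 2. Proof of Lemma 1

*(a)* Condition on all patterns and answers. Each server then has Poisson input. Call a slot *colliding* if it lies in $x\cap y$ and $o_Ao_B=1$. Outside colliding slots, both intensities are at most $0.9$. In a colliding slot, the chosen server has intensity $1.2$ for time $s$ and then $0.6$ for time $s$. Its function $D$ rises with slope $1/3$ and returns to zero with slope $-1/3$. Everywhere else $D=0$.

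The expected total wait at a server is $\int\lambda\,\mathbb EV\le\int\lambda(9+D)$. Each colliding slot contributes $(1.2+0.6)s^2/6=0.3s^2$ to $\int\lambda D$. On average a period has $n\chi$ colliding slots and at least $1.2ns$ arrivals. Therefore $W_q\le9+s\chi/4$.

In a frame with $o_Ao_B=1$, the other server receives nobody. It produces at least $F-V-1/\alpha$, where its initial workload $V$ has conditional mean at most $9$. Since $1/\alpha\ge2/\delta^2>9$, we get $\mathcal T\ge\omega-2/(\alpha F)\ge\omega-2\delta$.

*(b)* Take the periods as windows and fix one of them. Whatever the routers share just before its frame is independent of the new patterns. From then on each router acts locally, and its customers are private randomness given its pattern. The two labels are therefore the answers of a strategy for the burst game. This strategy is classical if the policy is.

Mix these strategies uniformly over the first $J$ windows. The mixture has payoff $\omega_J$. Since $P\ge2/\delta$, Lemma 3 gives $\omega_J\ge\mathcal T-6\delta$ for large $J$.

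Now condition on $(x,y)$, and integrate Lemma 4 over the first half of a slot in $x\cap y$, with $G$ the event that the labels have product one. The result is at least $s^2\beta(x,y)/100-4s$, where $\beta$ belongs to that window's strategy. Summing over slots and averaging shows that the left side of (A1) is at least $s\chi/200-2$. Thus $s\chi\le200(W_q+3)$. ∎

## Appendix B: Classical Strategies Cannot Avoid Collisions

This appendix proves Proposition 1. We show that revealing most of a random observable rarely rules out an event of constant probability, and then build the game from this fact. Logarithms are natural, and $(a)_\ell=a(a+1)\cdots(a+\ell-1)$.

### 1. Random observables

Let $e_1,\dots,e_d$ be a Haar-random orthonormal basis of $\mathbb C^d$, and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. For $k=(1-\gamma)d$, put

$$Z=\sum_{j=1}^d\sigma_je_je_j^*,\qquad X=\sum_{j=1}^k\sigma_je_je_j^*.$$

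We call $Z$ a *random involution* on $\mathbb C^d$.

**Theorem 4.** *Let $\gamma,\theta\in(0,1)$ and $\eta=e^{-3/(\gamma\theta)}$. Suppose $\gamma d$ is an integer with $\gamma d\ge10^6\eta^{-6}$. For every Borel set $\mathcal E$ with $\Pr[Z\in\mathcal E]\ge1/4$,*

$$\Pr\big[\,\Pr[Z\in\mathcal E\mid X]\le\eta\,\big]\le\theta.$$

With a fixed basis this would be false, because $\mathcal E$ could depend on a single sign. We show below that, in a random basis, revealing one eigenvector and its sign almost never changes the conditional probability by much.

### 2. Averages over random subspaces

We use two standard facts. First, for $m\ge2$, the real $L^2$ space of $\mathbb{CP}^{m-1}$ with its uniform probability measure is an orthogonal sum $\bigoplus_{\ell\ge0}H_\ell$. Here $H_0$ consists of the constants, and $H_1$ of the functions $v^*Gv$ with $G$ Hermitian and traceless. The zonal functions are Jacobi polynomials [13]. Explicitly, if unit vectors $v,v'$ have a unitarily invariant joint law and $\phi=\sum_\ell\phi_\ell$, then

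$$\mathbb E[\phi(v)\phi(v')]=\sum_\ell\|\phi_\ell\|^2\;\mathbb E\,{}_2F_1\big(-\ell,\ell+m-1;m-1;1-|v^*v'|^2\big).\tag{B1}$$

Second, the Pfaff–Saalschütz identity [14, Theorem 2.2.6] states that

$${}_3F_2(-\ell,a,b;\,c,1+a+b-c-\ell;\,1)=\frac{(c-a)_\ell(c-b)_\ell}{(c)_\ell(c-a-b)_\ell}.$$

**Lemma 5.** *Let $\phi\perp H_0\oplus H_1$. Let $\bar\phi$ be the average of $\phi$ over the unit sphere of a uniformly random subspace of dimension $\nu\ge1$. Then $\mathbb E\bar\phi^2\le2\|\phi\|^2/\nu^2$.*

*Proof.* We have $\mathbb E\bar\phi^2=\mathbb E[\phi(v)\phi(v')]$, where $v,v'$ are drawn independently from that sphere. The $i$th moment of $1-|v^*v'|^2$ is $(\nu-1)_i/(\nu)_i$. The coefficient of $\|\phi_\ell\|^2$ in (B1) is therefore

$${}_3F_2(-\ell,\ell+m-1,\nu-1;\,m-1,\nu;\,1)=\frac{\ell!\,(m-\nu)_\ell}{(\nu)_\ell\,(m-1)_\ell}\le\frac{\ell!}{(\nu)_\ell}.$$

For $\ell\ge2$ this is at most $2/\nu^2$. ∎

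### 3. Revealing one eigenvector

**Lemma 6.** *Let $Z$ be a random involution on $\mathbb C^m$, $m\ge2$, and let $f=f(Z)$ take values in $[0,1]$. Put $M=\mathbb Ef$ and $\Delta=\mathbb E[f\mid e_1,\sigma_1]-M$. Then*

$$\mathbb E\Delta^2\le\frac{2M^2\log(1/M)}m+\frac{22}{m^2},\qquad \mathbb E|\Delta|^3\le\frac{120}{m^{3/2}}.$$

*Proof.* We may assume $M>0$. View $h=M+\Delta$ as a function on $\mathbb{CP}^{m-1}\times\{\pm1\}$. The pairs $(e_j,\sigma_j)$ are exchangeable and $Z$ is symmetric in them. So every test function $\phi$ satisfies

$$\mathbb E[h\phi]=\mathbb E\Big[f\cdot\frac1m\sum_j\phi(e_j,\sigma_j)\Big].\tag{B2}$$

For $\phi(v,\sigma)=v^*Gv$ with $G$ traceless, the sum vanishes. Hence there is an orthogonal decomposition

$$h=M+g+r,$$

where $g(v,\sigma)=\sigma\,v^*Gv$ for some Hermitian $G$, and both sections $r(\cdot,\pm1)$ are orthogonal to $H_0\oplus H_1$.

**Step 1: The remainder.** Given $Z$, with eigenspaces of dimensions $\nu_\pm$, we have $\sigma_1=\pm1$ with probability $\nu_\pm/m$. The vector $e_1$ is then uniform in the corresponding eigenspace. Given its dimension, each eigenspace is uniformly distributed. Lemma 5 yields

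$$\big\|\mathbb E[r\mid Z]\big\|\le\frac{\sqrt2}m\big(\|r(\cdot,+1)\|+\|r(\cdot,-1)\|\big)\le\frac{\sqrt8}m\|r\|.$$

Now $\|r\|^2=\mathbb E[hr]=\mathbb E\big[f\,\mathbb E[r\mid Z]\big]$ and $\|f\|\le1$. By Cauchy–Schwarz, $\|r\|\le\sqrt8/m$.

**Step 2: Moments of $g$.** The signs are independent, so $\frac1m\sum_jg(e_j,\sigma_j)$ has norm $\|g\|/\sqrt m$. Since $\mathbb Ef^2\le M$, applying Cauchy–Schwarz to (B2) gives $\|g\|^2\le M/m$.

For a uniform unit vector $v$, the operator $\mathbb E(vv^*)^{\otimes i}$ is the sum of the $i!$ permutation operators divided by $(m)_i$. Hence

$$\mathbb E(v^*Gv)^i=\frac1{(m)_i}\sum_{\tau\in S_i}\ \prod_{\text{cycles }c\text{ of }\tau}\operatorname{tr}G^{|c|}.$$

Put $a^2=\operatorname{tr}G^2+(\operatorname{tr}G)^2=(m)_2\|g\|^2$. Then $|\operatorname{tr}G^i|\le a^i$ for all $i\ge1$, so $\mathbb Eg^4\le24a^4/(m)_4\le24\|g\|^4$.

**Step 3: A level-1 inequality.** Let

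$$\Lambda=\sum_j\Big(\frac{g(e_j,\sigma_j)}M-\frac{g(e_j,\sigma_j)^2}{2M^2}\Big).$$

Averaging over the signs and using $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^\Lambda\le1$. Jensen's inequality for the probability density $f/M$ then gives $\mathbb E[f\Lambda]/M\le\log(1/M)$.

Evaluate the left side by (B2). We have $\mathbb E[hg]=\|g\|^2$. Also $\mathbb E[hg^2]=M\|g\|^2+\mathbb E[rg^2]$, because $g^3$ is odd in $\sigma$. Rearranging gives

$$\|g\|^2\le\frac{2M^2\log(1/M)}m+\frac{\mathbb E[rg^2]}M.$$

By Steps 1 and 2, $\mathbb E[rg^2]\le\sqrt{24}\,\|r\|\,\|g\|^2\le14M/m^2$. Adding $\|r\|^2\le8/m^2$ proves the first claim.

**Step 4: The third moment.** If $|g|\ge|r|$, then $|\Delta|^3\le8|g|^3$. Otherwise $|\Delta|^3\le\Delta^2\le4r^2$, since $|\Delta|\le1$. Thus

$$\mathbb E|\Delta|^3\le8\cdot24^{3/4}m^{-3/2}+32m^{-2}\le120m^{-3/2}.\qquad∎$$

### 4. Proof of Theorem 4

Let $M_t$ be the probability of $Z\in\mathcal E$ given $(e_j,\sigma_j)_{j\le t}$. Given these data, the rest of $Z$ is a random involution on a space of dimension $m=d-t$. Lemma 6 therefore applies to $M_{t+1}-M_t$. At $t=k$ that space is $\ker X$, so $M_k=\Pr[Z\in\mathcal E\mid X]$.

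Define $\Psi(z)=\log\frac4{z+\eta}$. On $[0,1]$ we have $\Psi>0$, $\Psi''=(z+\eta)^{-2}$ and $|\Psi'''|\le2\eta^{-3}$. The function $z^2\log(4/z)$ increases on $[0,2]$, so $z^2\log(1/z)\le(z+\eta)^2\Psi(z)$. The increments of $M_t$ have conditional mean zero. Taylor's theorem and Lemma 6 now give

$$\mathbb E\Psi(M_{t+1})\le\Big(1+\frac1m\Big)\mathbb E\Psi(M_t)+\frac{51}{\eta^3m^{3/2}}.$$

As $t$ runs from $0$ to $k-1$, the dimension $m$ runs from $d$ down to $\gamma d+1$. Over this range,

$$\prod\Big(1+\frac1m\Big)=\frac{d+1}{\gamma d+1}\le\frac1\gamma,\qquad \sum m^{-3/2}\le\frac2{\sqrt{\gamma d}}.$$

Since $M_0\ge1/4$, we obtain

$$\mathbb E\Psi(M_k)\le\frac1\gamma\Big(\log16+\frac{102}{\eta^3\sqrt{\gamma d}}\Big)\le\frac3\gamma.$$

If $M_k\le\eta$, then $\Psi(M_k)\ge\log(1/\eta)=3/(\gamma\theta)$. Markov's inequality completes the proof. ∎

Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $Y=-X'$. By symmetry of the signs, $Y$ has the same law as $X$. Write $\Gamma$ for the joint law of $(X,Y)$.

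**Corollary 2.** *With the parameters of Theorem 4, let $S,R$ be Borel sets with $\Pr[X\in S]\ge2\theta$ and $\Pr[Y\in R]\ge2\theta$. Then $\Gamma(S\times R)\ge(\eta\theta)^2/2$.*

*Proof.* Let $f_S(Z)=\Pr[X\in S\mid Z]$ and $\mathcal E=\{f_S<\eta\theta\}$. Then $\Pr[X\in S,Z\in\mathcal E]<\eta\theta$. If $\Pr[Z\in\mathcal E]\ge1/4$, Theorem 4 would make this probability at least $\eta(2\theta-\theta)$, a contradiction. So $f_S\ge\eta\theta$ with probability above $3/4$. The same holds for $f_{-R}$. Finally, $\Gamma(S\times R)=\mathbb E[f_Sf_{-R}]$. ∎

### 5. Proof of Proposition 1

**Step 1: Parameters.** Let $\gamma$ be the power of $1/2$ in $(\varepsilon/8,\varepsilon/4]$, and let $\theta=\varepsilon/16$. Let $d$ be the least power of two allowed by Theorem 4, so that $\log d=O(\varepsilon^{-2})$. Put $c=\varepsilon(\eta\theta)^2/8$ and $\zeta=c/(2K)$.

Suppose A measures $X$ and B measures $Y^{\mathsf T}$ on $d^{-1/2}\sum_i|ii\rangle$, which consists of $\log_2d$ Bell pairs. The outcomes have product one with probability

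$$\beta_0(X,Y)=\frac1{2d}\operatorname{tr}\big(X^2Y^2+XY\big).$$

We have $\mathbb EX=0$ and $\mathbb EX^2=(1-\gamma)I$. For *independent* $X$ and $Y$, it follows that $\mathbb E\beta_0=(1-\gamma)^2/2$. Under $\Gamma$, however, $X=X^2Z$ and $Y=-ZY^2$. Then $XY=-X^2Y^2$, and $\beta_0=0$.

**Step 2: Patterns.** The possible values of $X$ form a compact set, and $\beta_0$ is continuous. Partition this set into finitely many Borel cells so that $\beta_0$ varies by at most $\zeta$ on each product of two cells. Discard cells of probability zero. Write $\pi(x)$ for the probability of cell $x$, and $\Gamma(x,y)$ for the $\Gamma$-probability of a pair of cells.

Choose $N$ so that every nonzero value of $N\Gamma(x,y)/(\pi(x)\pi(y))$ is at least one. For each ordered pair $(x,y)$, create

$$\Big\lceil\frac{N\,\Gamma(x,y)}{\pi(x)\pi(y)}\Big\rceil$$

new slots. Put these slots in A's pattern for cell $x$ and B's pattern for cell $y$, and in no other pattern. Let $n$ be the total number of slots. Each router's patterns are nonempty and pairwise disjoint, so we may identify patterns with cells. Take $\pi_A=\pi_B=\pi$. Then every strategy satisfies

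$$\frac Nn\,\mathbb E_\Gamma\beta\le\chi\le\frac{2N}n\,\mathbb E_\Gamma\beta.\tag{B3}$$

Set $\chi_0=2N\zeta/n$.

**Step 3: The quantum strategy.** Each player samples a matrix from the law of $X$ conditioned on its cell, and measures as in Step 1. The two matrices are independent, so $\omega=(1-\gamma)^2/2\ge1/2-\varepsilon/4$. If $\Gamma(x,y)>0$, then $\beta_0$ vanishes somewhere on $x\times y$, so $\beta(x,y)\le\zeta$. By (B3), $\chi\le\chi_0$.

**Step 4: Classical strategies.** In a mixture with payoff at least $\varepsilon/2$, the deterministic strategies with payoff at least $\varepsilon/4$ carry weight at least $\varepsilon/4$. Fix one of them. For one of the two signs, the sets $S$ and $R$ on which A and B output that sign satisfy $\pi(S)\pi(R)\ge\varepsilon/8$. Each set then has probability at least $2\theta$, and Corollary 2 gives $\Gamma(S\times R)\ge(\eta\theta)^2/2$. The mixture therefore has $\mathbb E_\Gamma\beta\ge c$. By (B3), $\chi\ge Nc/n=K\chi_0$. ∎

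**Remark 1.** If independent $X$ and $Y$ fall in cells whose patterns overlap, then $\beta_0(X,Y)\le\zeta$. Since $\operatorname{tr}X^2Y^2\ge(1-2\gamma)d$ and $\gamma,\zeta\le1/8$, this forces $\operatorname{tr}XY\le-d/2$. Averaging over the signs gives $\mathbb E(\operatorname{tr}XY)^2\le d$, so patterns overlap with probability at most $4/d$. Routers that knew both patterns could bunch exactly when they are disjoint. The proof of Lemma 1(a) then gives $\mathcal T\ge1-4/d-2\delta$ and $W_q\le9$.

## Appendix C: Rounding Quantum Strategies

We prove Proposition 2. Let $\psi$ be the shared state, taken pure. Let $A_x^\pm$ and $B_y^\pm$ be the POVM elements for the answers $\pm1$. The vectors

$$a_x=(A_x^+\psi,\,A_x^-\psi),\qquad b_y=(B_y^+\psi,\,B_y^-\psi)$$

have norm at most one and satisfy $\langle a_x,b_y\rangle=\beta(x,y)$. The inputs are independent, so for every coupling $\Pi$ of $\pi_A$ and $\pi_B$,

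$$\omega=\langle\mathbb Ea_x,\mathbb Eb_y\rangle\le\tfrac14\|\mathbb Ea_x+\mathbb Eb_y\|^2\le\tfrac14\,\mathbb E_\Pi\|a_x+b_y\|^2\le\tfrac12\big(1+\mathbb E_\Pi\beta\big).\tag{C1}$$

Build a flow network. The source feeds each input $x$ with capacity $\pi_A(x)$, and each input $y$ feeds the sink with capacity $\pi_B(y)$. There is an arc of infinite capacity from $x$ to $y$ whenever $\beta(x,y)<\delta$. Let the maximum flow be $1-\kappa$. Coupling the remaining mass arbitrarily gives a coupling with $\mathbb E_\Pi\beta\le\delta+\kappa$. By (C1), $\kappa\ge2\omega-1-\delta$.

In a minimum cut, let $S$ be the set of A's inputs on the source side, and $R$ the set of B's inputs on the sink side. No arc joins $S$ to $R$, so $\beta\ge\delta$ on $S\times R$. The max-flow min-cut theorem gives $\pi_A(S)+\pi_B(R)=1+\kappa$.

Let the players answer $+1$ on $S$ and $R$ respectively, and $0$ elsewhere. Then

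$$\omega'=\pi_A(S)\pi_B(R)\ge\pi_A(S)+\pi_B(R)-1=\kappa.$$

The new bunching probability is at most $\beta/\delta$ pointwise, so $\chi'\le\chi/\delta$. ∎

## Appendix D: Two-State Bursts

We prove Theorem 3. Write $0$ for the quiet state and $1$ for the bursting state. We use the game with uniform independent inputs in $\{0,1\}$ and the same three answers. Let $\xi=\beta(1,1)$.

### 1. Policies

On a Bell pair, measurements at angles $\theta_A,\theta_B$ agree with probability $\cos^2(\theta_A-\theta_B)$. Take

$$\theta_A(1)=0,\qquad\theta_B(0)=\pi/6,\qquad\theta_A(0)=\pi/3,\qquad\theta_B(1)=\pi/2.$$

Then $\xi=0$ and the other three bunching probabilities equal $3/4$, so $\omega=9/16$. Classically, let A always answer $+1$, and let B answer $+1$ when quiet and $-1$ when bursting. This gives $\xi=0$ and $\omega=1/2$.

The routers play at the multiples of $F=(\alpha q)^{-1/2}$, with their current states as inputs. A router whose state changes switches to fair coins until the next play. No server ever receives intensity above $0.9$, so Lemma 2 gives $W_q\le9$. The probability that some state changes between two plays is at most $2qF$. As in the proof of Lemma 1(a),

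$$\mathcal T\ge\omega-2qF-\frac{9+1/\alpha}F\ge\omega-12\sqrt{q/\alpha}.$$

This proves part (a).

### 2. Bounds for the game

**Lemma 7.** *Classical strategies have $\omega\le\frac12+\frac\xi2$. Quantum strategies have $\omega\le\frac9{16}+\frac{\sqrt\xi}2$.*

*Proof.* If a deterministic strategy bunches on $(0,0)$, $(0,1)$ and $(1,0)$, it also bunches on $(1,1)$. So these three probabilities sum to at most $2+\xi$, which gives the classical bound.

For the quantum bound, take a pure state $\psi$ and projective measurements. Let $A,B$ be the observables for input $1$, with spectrum in $\{0,\pm1\}$, and let $A',B'$ be those for input $0$. On input $0$, replacing answer $0$ by $+1$ cannot lower $\omega$ and leaves $\xi$ unchanged. We may therefore assume $A'^2=B'^2=I$. Define

$$N_A=I-A^2,\quad N_B=I-B^2,\quad h=(A-N_AB)\psi,\quad h'=(B-AN_B)\psi.$$

Then $\|h\|^2=\langle A^2+N_AB^2\rangle\le1$, and

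$$\|h+h'\|^2=\|(AB^2+A^2B)\psi\|^2=2\langle A^2B^2+AB\rangle=4\xi.$$

The projection $N_A$ commutes with $B$ and $B'$, so $|\langle N_ABB'\rangle|\le\langle N_A\rangle$. This and its mirror image give

$$\begin{aligned}
2\beta(1,0)&=\langle A^2+AB'\rangle\le1+\operatorname{Re}\langle h,B'\psi\rangle,\\
2\beta(0,1)&\le1+\operatorname{Re}\langle h',A'\psi\rangle\le1-\operatorname{Re}\langle h,A'\psi\rangle+2\sqrt\xi.
\end{aligned}$$

With $z=\|(A'-B')\psi\|$, we also have $2\beta(0,0)=2-z^2/2$. These three quantities sum to at most $4+z-z^2/2+2\sqrt\xi\le9/2+2\sqrt\xi$. Hence $\omega\le9/16+(\sqrt\xi+\xi)/4$, and $\xi\le\sqrt\xi$. ∎

### 3. Bounds for all policies

Assume $W_q<\infty$, and use windows of length $P=u/\alpha=(W_q+5)/u$. Take the routers' states at the start of a window as inputs, and their labels as answers. Given the inputs, the routers' entire traffic histories are independent and can be generated locally. Each window thus defines a strategy, classical if the policy is. Mix these strategies over the first $J$ windows, with $J$ large. Lemma 3 gives $\mathcal T\le\omega+5u$.

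Averaged over windows, the probability that both routers burst throughout a window and have labels with product one is at least $(\xi-2qP)/4$. Lemma 4 and (A1) give

$$\frac P{400}(\xi-2qP)-4\le W_q+1.$$

Since $q\le\alpha$, it follows that $\xi\le402u$. Substituting into Lemma 7 proves part (b). ∎
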